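# Polynomial-Time Sampling of Subtrees of Every Order in Nearly Regular Expanders of at Least Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an almost uniform subtree with $k$ vertices can be drawn in polynomial time, for every $k$ from $1$ to $n$, in any $n$-vertex regular graph of degree at least $\lceil\gamma^{-1}\log(n/\varepsilon)\rceil^{C}$. Here $\gamma>0$ is the absolute spectral gap, $\varepsilon$ is the error and $C$ is an absolute constant. Under the same condition the number of these subtrees can be approximated in polynomial time. The result extends to sufficiently nearly regular graphs, and so holds with high probability for Erdős-Rényi graphs whose mean degree exceeds a fixed power of $\log n$. Some dependence on the gap is necessary: without it, sampling is NP-hard even when all degrees are of order $\sqrt n$ and differ by at most three.

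Keywords: random subtrees, approximate counting, expander graphs, Markov chain Monte Carlo, spectral gap.

## 1. Definitions

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices, maximum degree $\Delta$ and minimum degree $\Delta_{\min}$. A *$k$-subtree* is a subgraph of $G$, not necessarily induced, that is a tree of order $k$, that is, with $k$ vertices. We write $s_k$ for the number of $k$-subtrees and $\pi_k$ for the uniform distribution on them. Distances between distributions are in total variation.

Let $P$ be the symmetric stochastic matrix with $P_{uv}=1/\Delta$ for $uv\in E$, with $P_{vv}=1-\deg(v)/\Delta$, and with zeros elsewhere. Put
$$Q=P-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T},\qquad \gamma=1-\|Q\|,\qquad p=\max_{u,v}P_{uv}=\max\Big\{\frac1\Delta,\ 1-\frac{\Delta_{\min}}\Delta\Big\},$$
where $\|\cdot\|$ is the spectral norm. Thus $\gamma$ is the absolute spectral gap. The parameter $p\ge1/n$ is small when the degrees are large and nearly equal, and $p=1/r$ in an $r$-regular graph.

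## 2. Literature review

Eid, Mamitsuka, and Wicker (2019) proposed two Metropolis-Hastings chains for $\pi_k$, an independence sampler and a crawling chain that moves one leaf at a time. They related the speed of the second chain to the spectral gap of $G$, and tested both on Erdős-Rényi, regular and barbell graphs. On regular graphs of degree at least three, both of their bounds grow at least exponentially with $k$. Fredes and Marckert (2021) asked whether $\pi_k$ can be sampled efficiently, and gave further ergodic chains without bounds on their mixing times.

The two ends of the range of $k$ are understood. Spanning trees can be sampled in polynomial time (Aldous 1990; Wilson 1996), and Wagner and Wang (2026) estimate $s_k$ in dense graphs when $n-k=o(n^{1/3})$. Colour coding approximately counts the copies of a given tree in time $2^{O(k)}n^{O(1)}$ (Alon *et al.* 2008), and Panolan, Saurabh, Zehavi, and Xue (2026) bring the base arbitrarily close to $2$. These running times are polynomial only for $k=O(\log n)$.

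Exact counting of subtrees is #P-complete (Jerrum 1994); see Hajiaghayi and Mittal (2026) for recent exact algorithms. For connected induced subgraphs weighted exponentially by their order, sampling in bounded-degree graphs is easy at subcritical weights and hard in a range of larger weights (Read-McFarland and Štefankovič 2020; Blanca, Cannon, and Perkins 2022). We know of no published polynomial-time sampler for all orders of subtrees in sparse Erdős-Rényi graphs or in general expanders.

This article gives such a sampler when $1/p$ exceeds a fixed power of $\gamma^{-1}\log(n/\varepsilon)$. The proofs borrow several known ideas:

- For small trees, we use the conditional form of the local lemma (Haeupler, Saha, and Srinivasan 2011), Lipschitz extension (McShane 1934), and coupling at stationarity (Hayes and Vigoda 2006).
- For large trees, we expand the number of spanning trees in closed walks, as in Lyons (2005), and use the Bochner method of Boudou, Caputo, Dai Pra, and Posta (2006). Recent applications of that method include Göbel *et al.* (2026) and Wang (2026), who also works with a two-site estimate.

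## 3. Sampling methods

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1/2$, and suppose that $\gamma>0$ and*
$$p\le\big\lceil\gamma^{-1}\log(n/\varepsilon)\big\rceil^{-C}.\tag{1}$$
*Then, for every $1\le k\le n$:*

*(a) a randomized algorithm running in time polynomial in $n$ returns a $k$-subtree whose law is within $\varepsilon$ of $\pi_k$;*

*(b) a randomized algorithm running in time polynomial in $n$ and $1/\varepsilon$ returns, with probability at least $3/4$, a number in $[(1-\varepsilon)s_k,(1+\varepsilon)s_k]$.*

We assume (1) throughout this section and put $\Lambda=\lfloor p^{-1/C}\rfloor\ge2$. Then
$$p\le\Lambda^{-C},\qquad \gamma\Lambda\ge\log(n/\varepsilon),\qquad \Lambda^C\le n\le e^{\Lambda}.$$
The constant $C\ge400$ is chosen last. Since $\Lambda\ge C\log2$, we may assume that $\Lambda$ exceeds any absolute constant.

A quantity is *negligible* if it is at most $e^{-\Lambda^2+O(\Lambda)}$. It remains negligible after multiplication by a polynomial in $n/\varepsilon$. Real probabilities are computed to polynomially many bits, which causes a negligible error. Symbols introduced within a subsection are local to it.

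The first method treats $2\le k\le n\Lambda^{-400}$ (Theorem 2), and the second treats $n\Lambda^{-400}\le k\le n-1$ (Theorem 3). Both have negligible error.

*Proof of Theorem 1, given Theorems 2 and 3.* The remaining cases of (a) ask for a uniform vertex and a uniform spanning tree.

For (b), count the pairs formed by a $j$-subtree and a $(j+1)$-subtree containing it. This gives
$$\frac{s_{j+1}}{s_j}=\frac{\mathbb E_{\pi_j}[\text{number of edges of }G\text{ with exactly one end in the tree}]}{\mathbb E_{\pi_{j+1}}[\text{number of leaves}]}.$$
Both variables lie in $[1,n^2]$. Polynomially many samples therefore estimate all these means within relative error $\varepsilon/(8n)$, with probability at least $3/4$. Multiply the ratios, starting from $s_1=n$. □

### 3.1. First method: conditioned tree-indexed walks

Let $2\le k\le n\Lambda^{-400}$. We map a random abstract tree into $G$ by a random walk and condition the map to be injective. Expansion lets us cut the walk into small pieces that can be redrawn separately. The parameters are
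$$q=\Lambda^2,\quad L=\Lambda^3,\quad h=\Lambda^{17},\quad R=\Lambda^{18},\quad M=\Lambda^{39},\quad \eta=e^{-\Lambda^2},$$
$$\delta=4M(p+k/n)\le8\Lambda^{-361}.$$
The matrix $K=\sum_{t=1}^{2L}P^t$ is symmetric, with entries at most $2Lp$ and row sums $2L$.

The elements of $[k]=\{1,\dots,k\}$ are called *labels*. Each label $j\ge2$ takes the parent $\min(U_j,j-1)$, where the $U_j$ are independent and uniform on $[k]$. The resulting tree $\tau$ is the *shape*. After a uniform relabelling it is a uniform labelled tree (Aldous 1990).

Given $\tau$, the *positions* $\varphi\in V^k$ have law
$$W_\tau(\varphi)=\frac1n\prod_{ij\in\tau}P(\varphi_i,\varphi_j).$$
This is a stationary walk, and it can be generated from any root. Every injective $\varphi$ of positive probability has probability $n^{-1}\Delta^{1-k}$, and every $k$-subtree has $k!$ labellings. Hence, when the pair $(\tau,\varphi)$ is conditioned on injectivity, the image of $\tau$ has law $\pi_k$.

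We also mark each label independently with probability $\Lambda^{-11}$. The shape and the marks form the *frame* $\omega$. Its coordinates $\omega_j=(\text{parent of }j,\text{ mark of }j)$ are independent, and we call their law the *prior*. An *anchor* is a marked label with no other marked label within distance $6L$ in $\tau$. A *cell* is a component of $\tau$ after the anchors are deleted.

Define $W_\omega$ by giving the anchors independent uniform positions and then drawing the remaining positions from $W_\tau$ conditioned on these. Lemma 1 shows that this is well defined. Given the anchor positions, the cells are independent. The law of a cell is proportional to the product of $P$ over the edges incident to it, so it can be sampled by dynamic programming.

Let $\mathcal I_J$ be the event that $\varphi$ is injective on $J\subseteq[k]$. Draw $\omega$ from the prior and $\varphi$ from $W_\omega$, and let $\mu_m$ be the law of $(\omega,\varphi)$ conditioned on $\mathcal I_{[m]}$.

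**Algorithm 1** One step of the chain for $\mu_m$

1. Choose $j\in[k]$ uniformly and redraw $\omega_j$ from the prior, obtaining $\omega'$.
2. Give a fresh uniform position to each anchor of $\omega'$ that equals $j$ or is not an anchor of $\omega$.
3. Redraw, given the anchor positions, each cell of $\omega'$ that contains $j$, is adjacent to $j$, or is not a cell of $\omega$ with the same incident edges.
4. Accept the new state if it lies in $\mathcal I_{[m]}$. Otherwise keep the old state.

The labels treated in steps 2 and 3 are *moved*, and the others are *kept*. For fixed $j$, the kept set is symmetric in $\omega$ and $\omega'$. A kept cell is adjacent only to kept anchors, so the kept positions have the same law under $W_\omega$ and $W_{\omega'}$. The moved positions are drawn from $W_{\omega'}$ given the kept ones. The proposal is therefore reversible for the unconditioned law, and the chain is reversible for $\mu_m$.

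**Algorithm 2** Generate a small subtree

1. Draw a state from $\mu_1$, which is the unconditioned law.
2. For $m=1,\dots,k-1$, run Algorithm 1 in blocks of $k\Lambda^3$ steps until a block ends in $\mathcal I_{[m+1]}$. If $\Lambda^3$ blocks do not suffice, stop and return an arbitrary $k$-subtree.
3. Return the image of $\tau$ under $\varphi$.

**Lemma 1.** *Let $\tau$ be any shape.*

*(a) If some subtrees of $\tau$ are at mutual distance at least $2L$, the joint law of their positions under $W_\tau$ is pointwise within a factor $1\pm\eta$ of the product of their laws. In particular, $W_\omega$ is pointwise within a factor $1\pm2\eta$ of $W_\tau$.*

*(b) Let $Z$ be any set of anchors of $\omega$, and let $i\ne i'$ be labels outside $Z$. Then*
$$W_\omega(\varphi_i=v\mid\varphi_Z)\le\frac2n+2\sum_{b\in Z:\ d_\tau(b,i)<2L}K(\varphi_b,v),\qquad W_\omega(\varphi_i=\varphi_{i'}\mid\varphi_Z)\le2p.$$
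*The sum has at most one term.*

*Proof.* (a) For $t\ge L$ we have $|P^t(u,v)-1/n|\le(1-\gamma)^L\le n^{-\Lambda^2}$.

Contract each subtree to a terminal, and root the minimal tree joining the terminals at one of them. Take a deepest vertex that either branches or is a terminal with a descendant. Below it there are only unbranched paths ending at terminals, and one of these has length at least $L$. By the Markov property, the terminal at its end can be separated from all the others at the cost of a factor $1\pm n^{1-\Lambda^2}$. Repeat at most $n$ times.

(b) Start with the singletons of $Z\cup\{i\}$, or of $Z\cup\{i,i'\}$. While two of the current subtrees are at distance less than $2L$, join a closest pair by a shortest path. A subtree formed from at most four singletons has diameter less than $6L$, so two anchors are never joined.

By (a), up to a factor $2$, the final subtrees carry independent walks, each conditioned at no more than one label. The first bound follows. For the second, generate these walks from their conditioned labels. Whichever of $i,i'$ is generated later takes any given position with conditional probability at most $p$. □

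Let $B(i,r)$ denote a ball in $\tau$. We use the following three conditions.

- A shape is *tame* if $|B(i,r)|\le\Lambda^3r^2$ for all $i$ and all $1\le r\le R$. In particular, $|B(i,R)|\le M$.
- A frame is *good* if its shape is tame and every path with $h$ labels contains an anchor.
- A state is *good* if its frame is good and $\sum_iK(v,\varphi_i)\le M\delta$ for every $v\in V$.

In a good frame, a cell and its adjacent anchors lie within distance $h$ of each label of the cell. Hence sets of labels at distance more than $R$ have independent positions under $W_\omega$.

**Lemma 2.** *Let $\omega$ be good. Under $W_\omega$, for every $J$, every label $i$ and every function $F\ge0$ of the positions of a set $I$,*
$$W_\omega(\mathcal I_{J\cup\{i\}}\mid\mathcal I_J)\ge1-\delta,\qquad \mathbb E[F\mid\mathcal I_J]\le(1-\delta)^{-M|I|}\,\mathbb EF.$$

*Proof.* We use induction on $|J|$. Let $J'$ consist of the labels of $J$ at distance more than $R$ from $I$. Then $\mathbb E[F\mathbf 1_{\mathcal I_J}]\le\mathbb EF\cdot W_\omega(\mathcal I_{J'})$. Since $|J\setminus J'|\le M|I|$, the first inequality for proper subsets of $J$ gives $W_\omega(\mathcal I_J)\ge(1-\delta)^{M|I|}W_\omega(\mathcal I_{J'})$. This proves the second inequality for $J$.

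By Lemma 1, $\sum_{j\ne i}W_\omega(\varphi_i=\varphi_j)\le2Mp+2k/n\le\delta/2$. Apply the second inequality to these events. As $(1-\delta)^{-2M}\le2$, the first inequality follows. □

Injectivity can be exponentially unlikely, so conditioning on it might favour shapes that are not tame. The next lemma excludes this.

**Lemma 3.** *For every $m$, a state drawn from $\mu_m$ is good except with negligible probability.*

*Proof.* Put $\psi(\tau)=-\log W_\tau(\mathcal I_{[m]})$. By Lemma 1(a), up to a factor $2$, the shape under $\mu_m$ has the prior law tilted by $e^{-\psi}$, and the marks are independent of it with their prior law.

*Marks.* In a tame shape, a ball of radius $6L$ has at most $\Lambda^{10}$ labels. Each label is thus an anchor with probability at least $\Lambda^{-11}/2$. Along a path, labels spaced $13L$ apart are anchors independently. A path with $h$ labels therefore has no anchor with probability at most $e^{-\Lambda^3/26}$. There are at most $k^2$ paths.

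*Positions.* Fix a good frame, and expand the $q$th moment of $X=\sum_iK(v,\varphi_i)$ as a sum over $q$-tuples of labels. At most $qM$ choices of the last label lie within distance $R$ of an earlier one. Every other choice has a position independent of the earlier ones. By induction,
$$\mathbb EX^q\le(2qMLp+4Lk/n)^q\le(qL\delta)^q.$$
By Lemma 2, conditioning on $\mathcal I_{[m]}$ multiplies this bound by at most $2^q$. So $X>M\delta$ has conditional probability at most $(2qL/M)^q\le e^{-q}$.

*Shape.* Let $\tau'$ be tame, and let $\tau$ be any shape that differs from it in $s\ge1$ parents. We claim that
$$\psi(\tau')\le\psi(\tau)+7M\delta s.\tag{2}$$
Choose marks making $\tau'$ a good frame $\omega'$, and give $\tau$ the same marks to obtain $\omega$. Let $I$ consist of the labels at $\tau'$-distance more than $R$ from every endpoint of a changed edge. It omits at most $3sM$ labels.

Each label of $I$ has the same ball of radius $R$ in both frames. It is therefore an anchor in both, or has the same cell and adjacent anchors in both. So $\varphi_I$ has the same law under $W_\omega$ and $W_{\omega'}$, and Lemma 2 gives
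$$W_{\omega'}(\mathcal I_{[m]})\ge(1-\delta)^{3sM}W_{\omega'}(\mathcal I_{[m]\cap I})\ge(1-\delta)^{3sM}W_\omega(\mathcal I_{[m]}).$$
Together with Lemma 1(a), this proves (2).

Let $s(\tau,\tau')$ be the number of differing parents, and define
$$\psi^*(\tau)=\max_{\tau'\text{ tame}}\{\psi(\tau')-7M\delta\,s(\tau,\tau')\}.$$
Tame shapes exist, since a path is tame. The function $\psi^*$ is $7M\delta$-Lipschitz. By (2), $\psi^*\le\psi$, with equality on tame shapes. It therefore suffices to prove the claim for the prior tilted by $e^{-\psi^*}$.

Under this law, any specification of $s$ parents has at most $e^{7M\delta s}$ times its prior probability. Whether $i_1,\dots,i_q\in B(i,r)$ is decided by reading the first $r$ ancestors of each of these $q+1$ labels. For $r\le R$, this event is thus a disjoint union of specifications with $s\le(q+1)R$. Consequently, the tilt increases $\mathbb E\sum_i|B(i,r)|^q$ by a factor of at most $2$.

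This sum is invariant under relabelling, so it remains to consider a uniform labelled tree. By the generalized Cayley formula, it contains a given tree on $f$ labels with probability $fk^{1-f}$. The union of the paths from $i$ to $i_1,\dots,i_q$ has $f\le qr+1$ labels. It is built by successively attaching $q$ paths of length at most $r$. There are at most $((qr+1)(r+1))^q$ ways to do this, each with at most $k^{f-1}$ labellings. Hence
$$\mathbb E|B(i,r)|^q\le2qr(4qr^2)^q.$$
Markov's inequality at the level $\Lambda^3r^2=\Lambda qr^2$, summed over $i$ and $r\le R$, gives a negligible bound. □

**Lemma 4.** *Start Algorithm 1 from $x$ and run it for $k\Lambda^3$ steps. The distance of the resulting law from $\mu_m$, averaged over $x\sim\mu_m$, is negligible.*

*Proof.* The *rate* of an event in one step means $k$ times its probability. In an update at $j$, let $j'$ be the proposed parent, with $j'=1$ when $j=1$. Each label serves as $j$ at rate $1$, and as the proposed parent of another label at rate at most $2$.

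*Updates from a good state are local.* Let $A$ consist of $j$, its old parent and $j'$. Distances to $A$ are the same in the old and new shapes. Anchor status can change only within distance $6L$ of $A$, so every redrawn cell has a label within distance $6L+1$ of $A$. Such a cell cannot reach beyond distance $6L+h$, because it would then contain a path of $h$ labels that had no anchor in the old frame.

Thus at most $2M$ labels move. Moreover, the law of the proposed positions depends only on the new $\omega_j$ and on the frame and anchor positions within distance $2h$ of $\{j,j'\}$.

Apply Lemma 1(b) to the new frame, with $Z$ the set of kept anchors. Given $j$ and the new $\omega_j$, a rejection requires two moved labels to collide, or a moved label to hit a kept one. Its probability is at most
$$(2M)^2\cdot2p+2M(2k/n+2M\delta)\le5M^2\delta.\tag{3}$$
A given anchor is within distance $R$ of $\{j,j'\}$ at rate at most $3M$. Hence, for each $v\in V$, proposals that put a moved label at $v$ have rate at most
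$$4Mk/n+3M\cdot2M\cdot2\sum_bK(\varphi_b,v)\le13M^3\delta.\tag{4}$$

*The coupling.* Start two copies independently from $\mu_m$. Use the same $j$, the same new $\omega_j$ and the same list of fresh anchor positions in both. If a redrawn cell has the same incident edges and adjacent anchor positions in both copies, draw it identically. Define:

- $D_1$, the labels at which the frames differ;
- $D_2$, the labels that are anchors in both copies and have different positions;
- $D_3$, all labels with different positions.

Suppose both states are good. An update is *near* a label if that label is within distance $R$ of $\{j,j'\}$ in either shape. This happens at rate at most $6M$ for each label.

An update that is not near $D_1$ moves the same labels in both copies and gives the moved anchors the same positions. If it is not near $D_2$ either, all moved labels receive the same positions. In that case the decisions to accept can differ only if a moved label lands on one of the two positions of a label of $D_3$. By (3) and (4), the rate $\vartheta$ of updates accepted in exactly one copy satisfies
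$$\vartheta\le60M^3\delta\,(|D_1|+|D_2|+|D_3|).$$

An update at $j$ is accepted in both copies with probability at least $1/2$, whatever the new $\omega_j$. It then removes $j$ from $D_1$ and $D_2$, and also from $D_3$ unless it is near $D_1\cup D_2$. No update adds more than $4M$ labels to any of the three sets. With $b=30M^2$, the expected increments of $|D_1|$, $|D_2|$ and $|D_3|$, multiplied by $k$, are therefore at most
$$-\tfrac12|D_1|+\vartheta,\qquad-\tfrac12|D_2|+b|D_1|+4M\vartheta,\qquad-\tfrac12|D_3|+b(|D_1|+|D_2|)+4M\vartheta.$$
For $\Phi=64b^2|D_1|+8b|D_2|+|D_3|$, the corresponding bound is
$$-\Phi/4+O(M^7\delta)\Phi\le-\Phi/8.$$

Both copies are stationary, so by Lemma 3 they remain good for $k\Lambda^3$ steps except with negligible probability. The probability that they remain good and still differ at the end is at most $n^{O(1)}e^{-\Lambda^3/8}$. Given the initial state of the first copy, the second always has law $\mu_m$. The coupling inequality now proves the lemma. □

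**Theorem 2.** *Under (1), for $2\le k\le n\Lambda^{-400}$, Algorithm 2 runs in polynomial time and its output is at negligible distance from $\pi_k$.*

*Proof.* Suppose stage $m$ starts from $\mu_m$. By Lemma 4 and stationarity, the states at the ends of $\Lambda^3$ blocks are jointly at negligible distance from independent samples of $\mu_m$. Lemmas 2 and 3 give $\mu_m(\mathcal I_{[m+1]})\ge1/2$. The stage therefore returns a sample at negligible distance from $\mu_m(\,\cdot\mid\mathcal I_{[m+1]})=\mu_{m+1}$.

These errors add over the $k-1$ stages. By Lemma 1(a), the image tree under $\mu_k$ has law within $O(\eta)$ of $\pi_k$. □

### 3.2. Second method: Glauber dynamics on vertex sets

Let $\rho=k/n$ satisfy $\Lambda^{-400}\le\rho\le1-1/n$. Collisions are now too frequent for the first method. Instead we sample a set $S$ of $k$ vertices with probability proportional to the number $\operatorname{st}(S)$ of spanning trees of $G[S]$. We replace $\operatorname{st}(S)$ by a smooth upper bound, sample from that bound, and correct by rejection.

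We write $A\lesssim B$ if $|A|\le\Lambda^cB$ for an absolute constant $c$ independent of $C$. A quantity that is $\lesssim p^{1/4}$ is smaller than any prescribed power of $1/\Lambda$ once $C$ is large.

Fix a nonincreasing, three times continuously differentiable, piecewise polynomial function $\chi$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Put
$$a=\rho^3/\Lambda,\qquad g(y)=y+a\chi(y/\rho),\qquad \ell=\log g,\qquad T=10\Lambda+1.$$
On $[0,1]$ we have
$$\max(y,a)\le g(y)\le1,\qquad g'>0,\qquad |g''|/g\le1/4,\qquad \ell',\ell'',\ell'''\lesssim1,\tag{5}$$
and $g(y)=y$ for $y\ge\rho/2$.

For $x\in[0,1]^V$, let $y=Px$, $\xi_v=x_v/g(y_v)$ and $\Xi=\operatorname{diag}(\xi)$. Define
$$H_0(x)=\sum_vx_v\ell(y_v),\qquad \Theta(x)=\sum_{t=1}^T\frac{\operatorname{tr}(P\Xi)^t}{t},\qquad H=H_0-\Theta.$$
We identify $S$ with its indicator $\sigma$, and write $\operatorname{logit}t=\log(t/(1-t))$. For $0\le\beta\le1$ and $|\theta|\le p^{1/3}$, let
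$$\nu_{\beta,\theta}(\sigma)\propto\exp\Big(\beta H(\sigma)+\big(\operatorname{logit}\rho+\theta-\beta(1+\log\rho)\big)|S|\Big).$$
The algorithm uses only $\beta=1$. A *Glauber step* redraws a uniformly chosen coordinate from its conditional law given the others.

**Algorithm 3** Generate a large subtree

Repeat the following at most $n^{11}$ times. If no trial succeeds, return an arbitrary $k$-subtree.

1. Choose $\theta$ uniformly among the multiples of $n^{-2}$ in $[-p^{1/3},p^{1/3}]$.
2. Run $n^5$ Glauber steps for $\nu_{1,\theta}$ from the empty set, obtaining $S$.
3. If $|S|=k$, accept $S$ with probability $\alpha(S)=\operatorname{st}(S)\big/\big(3Tn\Delta^{k-1}e^{H(\sigma)}\big)$.
4. On acceptance, return a uniform spanning tree of $G[S]$.

When $y=P\sigma$ is positive on $S$, let $N_S=(P_{uv}/y_u)_{u,v\in S}$. This is a reversible stochastic matrix, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. Call $S$ *balanced* if $y_v\ge\rho/2$ for all $v$ and $|\lambda_i|\le1-\gamma/2$ for all $i\ge2$.

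**Lemma 5.** *If $|S|=k$, then $\alpha(S)\le1$. If $S$ is also balanced, then $\alpha(S)\ge n^{-3}$.*

*Proof.* We may assume that $G[S]$ is connected, as it is when $S$ is balanced. Then $1/n\le\sum_{v\in S}y_v\le n$, and the matrix-tree theorem gives
$$\Delta^{1-k}\operatorname{st}(S)=\frac{\prod_{v\in S}y_v}{\sum_{v\in S}y_v}\prod_{i\ge2}(1-\lambda_i).$$
Moreover,
$$\sum_{i\ge2}\log(1-\lambda_i)=-\sum_{t=1}^T\frac{\operatorname{tr}N_S^t-1}{t}-\sum_{i\ge2}\int_0^{\lambda_i}\frac{s^T}{1-s}\,ds.$$
Each integral is nonnegative because $T$ is odd. Since $g(y)\ge y$, we have $\prod_{v\in S}y_v\le e^{H_0}$ and $\operatorname{tr}N_S^t\ge\operatorname{tr}(P\Xi)^t$. Hence $\Delta^{1-k}\operatorname{st}(S)\le eTn\,e^H$.

For balanced $S$, the two comparisons involving $g$ are equalities. The integrals then sum to at most $2n\gamma^{-1}(1-\gamma/2)^T\le1$. Hence $\alpha(S)\ge1/(9Tn^2)\ge n^{-3}$. □

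For a function $f$ on $\{0,1\}^V$, let $D_uf$ be its value with $\sigma_u=1$ minus its value with $\sigma_u=0$. Put $J_{uv}=D_uD_vH$, so that $J_{uu}=0$.

**Lemma 6.** *Uniformly in $\sigma$ and $u$,*
$$D_uH-\partial_uH_0\lesssim p,\qquad \sum_v|J_{uv}-\partial_u\partial_vH_0|\lesssim p,\qquad \max_v|J_{uv}|\lesssim p,\qquad\sum_vJ_{uv}^2\lesssim p.$$

*Proof.* Differentiation gives
$$\partial_uH_0=\ell(y_u)+\sum_wP_{uw}x_w\ell'(y_w),$$
$$\partial_u\partial_vH_0=P_{uv}\big(\ell'(y_u)+\ell'(y_v)\big)+\sum_wP_{uw}P_{wv}x_w\ell''(y_w).\tag{6}$$
This Hessian has entries $\lesssim p$ and absolute row sums $\lesssim1$. Changing $x_u$ and $x_v$ moves each $y_w$ by at most $2p$, so it changes the $(u,v)$ entry by $\lesssim p(P+P^2)_{uv}$. The differences $D_u$, and $D_uD_v$ for $u\ne v$, are averages of the corresponding derivatives. This handles the contribution of $H_0$ to the first two bounds.

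Now consider $\Theta$. The matrix $P\Xi$ is conjugate, by $\operatorname{diag}(g(y_v))$, to the substochastic matrix $(P_{uv}x_v/g(y_u))$. All its powers therefore have row sums at most $1/a$. Hence the symmetric matrix $\Gamma=\sum_{0\le i<T}(P\Xi)^iP$ has entries $\lesssim p$ and row sums $\lesssim1$.

As a function of $\xi$, $\Theta$ has first derivatives $\Gamma_{bb}$ and second derivatives between $0$ and $\Gamma_{bc}^2$. With $A=I+P$, we also have $\partial_u\xi_b\lesssim A_{bu}$ and $\partial_u\partial_v\xi_b\lesssim A_{bu}A_{bv}$. The chain rule yields
$$\partial_u\Theta\lesssim p,\qquad\partial_u\partial_v\Theta\lesssim p\,\big(A(I+\Gamma)A\big)_{uv}.\tag{7}$$

Suppose $x'$ differs from $x$ only at $v$. Then $\xi_c(x')\le(1+1/T)\xi_c(x)$ for $c\ne v$. Split each walk counted by $\Gamma(x')$ at its first interior visit to $v$, if it has one. This gives
$$\Gamma(x')_{bc}\lesssim\Gamma(x)_{bc}+\Gamma(x)_{bv}.$$
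So the second bound in (7) holds at $x'$ with $\Gamma(x)$ on the right. It follows that $\sum_v\sup_{x_v}|\partial_u\partial_v\Theta|\lesssim p$. Integrating over $x_u$ gives $\sum_v|D_uD_v\Theta|\lesssim p$.

The first two bounds of the lemma are proved, and the last two follow from them and (6). □

Under $\nu_{\beta,\theta}$, let $q_u$ be the conditional probability that $\sigma_u=1$ given the other coordinates, and let $c_u=q_u(1-q_u)$. Thus
$$\operatorname{logit}q_u=\operatorname{logit}\rho+\theta+\beta(D_uH-1-\log\rho).\tag{8}$$
Since $\partial_uH_0\ge\log a$, we have $1/q_u\lesssim1$.

The next lemma is the central estimate. The attraction between occupied vertices is not a small perturbation, but it is dominated by the entropy after a square is completed.

**Lemma 7.** *There is $\kappa>0$, with $1/\kappa\lesssim1$, such that under every $\nu_{\beta,\theta}$ and for every $f$,*
$$\kappa\operatorname{Var}f\le\mathcal E(f):=\sum_u\mathbb E\,c_u(D_uf)^2.$$

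*Proof.* The operator $\Pi_uf=(\sigma_u-q_u)D_uf$ is an orthogonal projection. Put $\mathcal L=\sum_u\Pi_u$. Then $\mathbb E[f\mathcal Lf]=\mathcal E(f)$, and the kernel of $\mathcal L$ consists of the constants. By considering eigenfunctions, it suffices to prove $\mathbb E(\mathcal Lf)^2\ge\kappa\mathcal E(f)$.

Write
$$z_u=c_uD_uf,\qquad \bar z=Pz,\qquad B_w=\sum_uc_u(D_uD_wf)^2,\qquad B=\sum_wc_wB_w,$$
and let $\|z\|$ be the Euclidean norm.

*Two sites.* Fix $u\ne v$ and condition on all other coordinates. Let $w_{ij}$ be the law of $(\sigma_u,\sigma_v)$, with marginals $w_{i\cdot}$ and $w_{\cdot j}$. Its log odds ratio is $\mathsf j=\beta J_{uv}$, and its covariance is $\mathsf c=w_{01}w_{10}(e^{\mathsf j}-1)$. Put
$$\mathsf k=\frac{w_{00}w_{01}w_{10}w_{11}}{w_{0\cdot}w_{1\cdot}w_{\cdot0}w_{\cdot1}}.$$
Since $w_{ij}=w_{i\cdot}w_{\cdot j}+(-1)^{i+j}\mathsf c$, at the state $(i,j)$ we have
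$$w_{ij}(i-q_u)(j-q_v)=(-1)^{i+j}\frac{w_{ij}w_{1-i,j}w_{i,1-j}}{w_{i\cdot}w_{\cdot j}}=(-1)^{i+j}\mathsf k-\frac{\mathsf k\,\mathsf c}{w_{1-i,1-j}}.$$
Conditional and marginal probabilities agree within a factor $e^{|\mathsf j|}$. At each of the four states, therefore,
$$\mathsf k=(1+O(\mathsf j))c_uc_v,\qquad \mathsf c/w_{1-i,1-j}=(\mathsf j+O(\mathsf j^2))w_{ij}.$$
Also, $\sum_{i,j}(-1)^{i+j}D_uf\,D_vf=(D_uD_vf)^2$. Consequently,
$$\mathbb E[\Pi_uf\,\Pi_vf]\ge\mathbb E\Big[\tfrac12c_uc_v(D_uD_vf)^2-\beta J_{uv}z_uz_v-O(J_{uv}^2)|z_uz_v|\Big].$$

Sum over $u\ne v$ and add the diagonal terms $\mathbb E[z_u^2/c_u]$. The norm of a symmetric matrix is at most its largest absolute row sum, so Lemma 6 and (6) give
$$\mathbb E(\mathcal Lf)^2\ge\mathbb E\Big[\sum_w\Big(\frac{z_w^2}{c_w}-2\beta\ell'(y_w)z_w\bar z_w-\beta\sigma_w\ell''(y_w)\bar z_w^2\Big)+\frac B2-\frac{\|z\|^2}{8}\Big].\tag{9}$$

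*Replacing $\sigma_w$ by $q_w$.* Let $F_w=\ell''(y_w)\bar z_w^2$. Then $\mathbb E[(\sigma_w-q_w)F_w]=\mathbb E[c_wD_wF_w]$.

Flipping $\sigma_w$ leaves $z_w$ unchanged, and changes any other $z_u$ by $\lesssim p|z_u|+c_u|D_uD_wf|$. Write $|z|$ for the vector of absolute values. By Cauchy-Schwarz and $\sum_uP_{wu}^2\le p$, the flip changes $\bar z_w$ by
$$\lesssim p\,(P|z|)_w+\sqrt{pB_w}.$$
It changes $\ell''(y_w)$ by $\lesssim p$. Hence $D_wF_w\lesssim\sqrt p\,\big((P|z|)_w^2+B_w\big)$, and
$$\sum_wc_wD_wF_w\lesssim\sqrt p\,(\|z\|^2+B).$$
We may thus replace $\sigma_w$ by $q_w$ in (9) at a cost of at most $\mathbb E[\|z\|^2/8+B/2]$.

*Completing the square.* Since $\ell''=g''/g-(\ell')^2$, (5) gives
$$2\ell'(y_w)z_w\bar z_w+q_w\ell''(y_w)\bar z_w^2\le\frac{z_w^2}{q_w}+\frac{\bar z_w^2}4.$$
Now use $\beta\le1$, $\|\bar z\|\le\|z\|$ and $1/c_w-1/q_w=1/(1-q_w)$. We obtain
$$\mathbb E(\mathcal Lf)^2\ge\mathbb E\Big[\sum_w\frac{z_w^2}{1-q_w}-\frac{\|z\|^2}2\Big]\ge\frac12\,\mathbb E\sum_wq_wc_w(D_wf)^2.$$
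The lemma follows from $1/q_w\lesssim1$. □

The Glauber chain therefore has spectral gap at least $\kappa/n$. A spectral gap implies exponential concentration (Aida and Stroock 1994; Ledoux 2001, Theorem 3.3). In our notation, if $\sum_u(D_uF)^2\le b^2$ everywhere, then
$$\mathbb P(|F-\mathbb EF|\ge t)\le6\exp\big(-t\sqrt\kappa/(2b)\big).\tag{10}$$

**Lemma 8.** *Under $\nu_{1,\theta}$, except with negligible probability, all $q_u$ and all $y_u$ are within $p^{1/4}$ of $\rho$. Moreover, $\mathbb E|S|>k$ for $\theta=p^{1/3}$, and $\mathbb E|S|<k$ for $\theta=-p^{1/3}$.*

*Proof.* Work first with a general $\beta$. Put $x=\mathbb E\sigma$ and $\zeta_u=\operatorname{logit}x_u-\operatorname{logit}\rho$. Apply (10) to the linear functions
$$\sum_wP_{uw}\sigma_w\qquad\text{and}\qquad\sum_wP_{uw}\ell'((Px)_w)\sigma_w,$$
for which $b^2\lesssim p$. With Lemma 6, this shows that except with negligible probability, for all $u$,
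$$y_u-(Px)_u\lesssim\sqrt p,\qquad D_uH(\sigma)-\partial_uH_0(x)\lesssim\sqrt p.\tag{11}$$

Suppose for the moment that $\|\zeta\|_\infty\le3p^{1/3}/\rho$. Then $x_u=\rho\big(1+(1-\rho)\zeta_u+O(\zeta_u^2)\big)$, and $\ell=\log$ near the entries of $Px$. Taylor expansion gives
$$\partial_uH_0(x)-1-\log\rho=(1-\rho)\big((2P-P^2)\zeta\big)_u+O(\|\zeta\|_\infty^2).$$
On the event (11), equation (8) shows that $q_u$ and $1-q_u$ equal deterministic numbers up to relative error $\lesssim\sqrt p$. These numbers are at least $1/(2n)$, so the exceptional event is harmless when we take expectations. Since $x_u=\mathbb Eq_u$, we obtain, with $t=\beta(1-\rho)$,
$$\big\|\big(I-t(2P-P^2)\big)\zeta-\theta\mathbf 1\big\|_\infty\lesssim\sqrt p.$$

The matrix here factors as $(I-\lambda P)(I-\bar\lambda P)$, where $\lambda=t+\mathrm i\sqrt{t-t^2}$. As $|\lambda|=\sqrt t\le1-\rho/2$, Neumann series bound its inverse by $4/\rho^2$ in the $\ell^\infty$ operator norm. Therefore
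$$\Big\|\zeta-\frac{\theta}{1-t}\mathbf 1\Big\|_\infty\lesssim\sqrt p.\tag{12}$$
In particular, $\|\zeta\|_\infty\le2p^{1/3}/\rho$.

The vector $\zeta$ is continuous in $\beta$ and equals $\theta\mathbf 1$ at $\beta=0$. We have just shown that its norm never lies in $(2p^{1/3}/\rho,\,3p^{1/3}/\rho]$. Hence (12) holds for all $\beta\le1$. At $\beta=1$ it reads $\zeta_u-\theta/\rho\lesssim\sqrt p$. Together with (11), this proves both assertions. □

**Lemma 9.** *Under $\nu_{1,\theta}$, the set $S$ is balanced except with negligible probability.*

*Proof.* Reveal the coordinates one at a time. The conditional probability of the exceptional event in Lemma 8 is a nonnegative martingale with negligible mean. By the maximal inequality, it stays below $p^{1/4}$ except with negligible probability. While it does, the next vertex is occupied with probability at most $\rho'=\min(1,\rho+2p^{1/4})$. Except with negligible probability, we can thus couple $S$ inside a set $S'$ that contains each vertex independently with probability $\rho'$.

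Let $|Q|=(Q^2)^{1/2}$, and let $f_v$ be column $v$ of $|Q|^{1/2}$. Then $\|f_v\|^2=|Q|_{vv}\le\sqrt{(Q^2)_{vv}}\le\sqrt p$. Since $-|Q|\preceq Q\preceq|Q|$, the principal submatrix $Q_S$ satisfies
$$\|Q_S\|\le\big\||Q|_{S'}\big\|=\Big\|\sum_{v\in S'}f_vf_v^{\mathsf T}\Big\|.$$
The expectation of this sum of matrices has norm $\rho'(1-\gamma)$.

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.4). For independent centred symmetric $n\times n$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le s$, it states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le n\exp\Big(-\frac{t^2}{2s+2bt/3}\Big).$$
Take $b=s=\sqrt p$ and $t=\rho\gamma/8$. Except with negligible probability, we get $\|Q_S\|\le\rho(1-3\gamma/4)$.

With $Y=\operatorname{diag}(y_v)_{v\in S}$, the matrix $N_S$ is similar to $Y^{-1/2}P_SY^{-1/2}$. This is a positive semidefinite matrix of rank one plus a symmetric matrix of norm at most
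$$\frac{\rho(1-3\gamma/4)}{\rho-p^{1/4}}\le1-\gamma/2.$$
Eigenvalue interlacing completes the proof. □

**Theorem 3.** *Under (1), for $n\Lambda^{-400}\le k\le n-1$, Algorithm 3 runs in polynomial time and its output is at negligible distance from $\pi_k$.*

*Proof.* For large $C$ we have $\kappa\ge3/n$. Since $D_uH\lesssim1$, every state has probability at least $e^{-n^2}$. The Glauber chain has nonnegative eigenvalues and gap at least $n^{-2}$, so $n^5$ steps leave a negligible error. We may therefore treat step 2 as exact.

For each $\theta$, a set of order $k$ is drawn and accepted with probability proportional to $e^{H(\sigma)}\alpha(S)$, hence to $\operatorname{st}(S)$. A successful trial thus returns a tree with law $\pi_k$.

It remains to bound the success probability. We have $\frac{d}{d\theta}\mathbb E|S|=\operatorname{Var}|S|\le n^2/4$. By Lemma 8, one of the at most $3n^2$ values in step 1 gives $\big|\mathbb E|S|-k\big|\le1/4$. For this value, both $\mathbb P(|S|\ge k)$ and $\mathbb P(|S|\le k)$ are at least $3/(4n)$.

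If $\mathbb P(|S|=k)<1/(4n)$, then $f=\mathbf 1_{\{|S|\ge k\}}$ has variance at least $3/(8n^2)$, while $\mathcal E(f)\le k\,\mathbb P(|S|=k)$. By Lemma 7, we have $\mathbb P(|S|=k)\ge n^{-4}$ in either case. By Lemmas 5 and 9, a trial succeeds with probability at least $n^{-10}$. All trials fail with probability at most $e^{-n}$, which is negligible.

Finally, the matrix-tree theorem lets us compute $\operatorname{st}(S)$ and sample a spanning tree in polynomial time. □

## 4. Evaluation on three families of graphs

We now consider the three kinds of graph simulated by Eid *et al.* (2019). The statements below are proved, and no simulations are reported.

### 4.1. Erdős-Rényi graphs

**Corollary 1.** *Let $G\sim G(n,d/n)$ with $(\log n)^{4C+2}\le d\le n$. With probability tending to $1$, the conclusions of Theorem 1 hold for all $k$ and all $\varepsilon\in[n^{-\log n},1/2)$.*

*Proof.* By the scalar and matrix Bernstein inequalities, with probability tending to $1$, all degrees are $d+O(\sqrt{d\log n})$ and the adjacency matrix is within $O(\sqrt{d\log n})$ of $(d/n)\mathbf 1\mathbf 1^{\mathsf T}$ in norm. Then $p$ and $\|Q\|$ are both $O(\sqrt{\log n/d})$. So $G$ is connected and satisfies (1). □

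### 4.2. Regular graphs

**Corollary 2.** *For large $n$, the conclusions of Theorem 1 hold for all $k$ and all $\varepsilon\in[n^{-\log n},1/2)$ in every $r$-regular graph with $r\ge(\log n)^{4C+1}$ and $\gamma\ge r^{-1/(2C)}$.*

*Proof.* We have $\lceil\gamma^{-1}\log(n/\varepsilon)\rceil^C\le3^C\sqrt r\,(\log n)^{2C}\le r=1/p$. □

No assumption of randomness, symmetry or girth is needed, and the gap may tend to zero.

### 4.3. Barbell graphs with many bells

When many cliques are joined by a few edges, the bottlenecks defeat every efficient algorithm, assuming $\mathrm{NP}\ne\mathrm{RP}$. The graphs below have $p=O(n^{-1/2})$, so the factor $\gamma^{-1}$ cannot be removed from (1).

**Theorem 4.** *There is a constant $\rho>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within distance $1/4$ of $\pi_k$ on all instances in which $k=\rho n$ and $G$ is connected with $\Delta_{\min}\ge\sqrt n$ and $\Delta-\Delta_{\min}\le3$.*

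*Proof.* For some $\eta>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within a factor $1+5\eta$ (Alimonti and Kann 2000). Let $F$ be cubic, with cover number $c$, and put $b=|V(F)|+|E(F)|$. Then $c\ge b/5$. Let $1/\rho$ be a large integer and $D=b/\rho$. We may assume that $b$ is large in terms of $\rho$. Implied constants below do not depend on $\rho$.

*Construction.* Take a clique of order $D$ for each vertex and each edge of $F$, with two distinguished *ports* in each clique. The ports of a vertex clique are its *hub* and its *link*. Join the links in a path. For each edge $xy$ of $F$, join one port of its clique to the hub of $x$ and the other to the hub of $y$. The graph is connected, its degrees lie in $[D-1,D+2]$, and $n=bD$. Put $k=b^2=\rho n>D$.

Given a $k$-subtree, call a port *active* if it meets a tree edge between cliques. Suppose the tree has $h$ active hubs and misses $u$ cliques. Every edge clique that it meets is joined to an active hub. We can therefore read off a vertex cover of size at most $h+u$.

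The tree edges between cliques form a forest with at least $b-u-1$ edges and at least $h$ components. So at least $b-u-1+h$ ports are active.

*One clique.* Let $f(j)=\binom Djj^{j-2}$, $z=1/(e(D-b))$ and $Z=\sqrt D\,f(b)z^b$. By Stirling's formula, $f(j)z^j$ is within constant factors of $j^{-5/2}\phi(j)$, where
$$\phi(j)=\prod_{0\le i<j}\frac{D-i}{D-b}.$$
The ratio $\phi(j)/\phi(b)$ is $O(e^{-(j-b)^2/(4D)})$ for $0\le j\le D$, and is bounded below by a constant when $|j-b|\le\sqrt D$. It follows that
$$\sum_{j\ge1}f(j)z^j(j/D)^a=O(\rho^aZ)\quad(a=1,2),\qquad 1\le\rho^2Z,\tag{13}$$
and that $f(j)z^j=\Omega(Z/\sqrt D)$ when $|j-b|\le\sqrt D$.

*Trees giving a large cover.* Within a clique that has $a$ active ports, the subtree is either a tree or a forest of two trees separating the ports. If it has $j$ vertices there, it can be chosen in at most $2f(j)(j/D)^a$ ways. There are at most $4^b$ choices of the edges between cliques. By (13), the number of $k$-subtrees with $h+u\ge c+\eta b$ is at most
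$$z^{-k}e^{O(b)}Z^b\rho^{\,b-1+c+\eta b}.$$

*All trees.* Use the path of links, and join each edge clique to one hub of a minimum cover. At most $b+c$ ports are then active. In clique $i$, choose a tree containing its active ports, of order $k_i$ with $|k_i-b|\le\sqrt D$.

The most frequent sum of such a vector $(k_i)$ is $b^2=k$, so at least $D^{b/2}/(3b\sqrt D)$ vectors have this sum. A clique with $a$ active ports offers at least $f(k_i)(\rho/2)^a$ choices. Hence
$$s_k\ge z^{-k}e^{-O(b)}Z^b\rho^{\,b+c}.$$

For small enough $\rho$, the ratio of the two bounds is below $1/4$. The assumed sampler would then find a cover of size at most $(1+5\eta)c$ with probability at least $1/2$. This implies $\mathrm{NP}=\mathrm{RP}$. □

## 5. Conclusion

Under condition (1), subtrees of every order can be sampled almost uniformly and counted approximately in polynomial time. The condition covers regular expanders and, with high probability, Erdős-Rényi graphs, once the degree exceeds a fixed power of $\log n$. Eid *et al.* (2019) saw their crawling chain succeed on random and regular graphs and fail across bottlenecks. Theorems 1 and 4 show that, at high degree, a corresponding distinction holds for the sampling problem itself.

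The result has limits. The constant $C$ and the exponents of the running times are large and have not been optimized. For a given graph, (1) bounds the attainable error from below, although $n^{-\log n}$ is allowed at sufficiently large polylogarithmic degree. Bipartite graphs and graphs of bounded degree are not covered, and we prove no bound for the crawling chain itself.
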